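\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{On the Inverse Problem for Uncontrollable Modes and Minimal Perfect Critical Vertex Sets of Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{abstract}
The Laplacian eigenvalues that a set of leaders cannot control are the roots of its uncontrollable polynomial. This paper determines which polynomials occur, and how they can depend on the location of the leaders, in the class of all finite connected unweighted simple graphs. A polynomial is exactly the uncontrollable polynomial of some graph with one leader if and only if it is monic with integer coefficients and all its roots are real and positive. More generally, the polynomials of all nonempty leader sets inside a set of designated vertices can be prescribed simultaneously if and only if they come from vector configurations over the fields generated by their roots. It follows that, after its points are replaced by blocks of vertices, every nonempty finite antichain of nonempty finite sets is the complete family of minimal perfect critical vertex sets of a graph. Every graph of order $k\ge2$, $k\ne3$, is induced by such a vertex set. One step of the proof shows that a leader set controls a graph if and only if paths can be attached to it so that every single vertex controls the new graph. No bound on the order of the constructed graphs is given.

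\medskip
\noindent\textbf{keyword}
controllability, leaders location, multi-agent system, inverse eigenvalue problem, pendant path

\section{Introduction}

In a multi-agent system with a neighbor-based protocol, a few agents act as leaders and try to steer the others. They fail exactly when some eigenvector of the graph Laplacian vanishes on all of them. To locate leaders, one therefore wants to know what these obstructions can be: which eigenvalues they carry, which subgraphs support them, and how their supports overlap. For unweighted graphs there are no parameters to tune, and the answers involve arithmetic as well as topology.

\subsection{Literature Review}

The leader--follower model is due to Tanner \cite{Tanner}. Many sources of uncontrollability have since been identified, among them symmetries and equitable partitions \cite{Rahmani}, controllability destructive nodes \cite{JiYu}, and downer branches of trees \cite{JiLinYu}. Paths and cycles were settled in \cite{PN}. Omnicontrollable graphs were introduced in \cite{FS}.

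Dai, Yu and Xie \cite{DYX} organized the obstructions by the concept of a minimal perfect critical vertex set (MPCVS), which is a minimal support of a Laplacian eigenvector. They characterized the MPCVSs with two vertices and proved that none has three. They also studied the MPCVSs of paths and those lying in paths added to a graph. They asked for a description, both algebraic and graphical, of the sets with four or more vertices. Dai \cite{Dai} found further families in lobsters and observed that many others remain to be found.

Less is known about what can be realized. Olshevsky \cite{Olshevsky} encoded hitting set problems in the supports of eigenvectors, using matrices whose entries may be chosen freely. Estes \cite{Estes} proved that every totally real algebraic integer is an adjacency eigenvalue of a graph, and Salez \cite{Salez} proved that a tree suffices. Li, So and Gutman \cite{LSG} used this to construct trees with partially prescribed adjacency spectrum. For the Laplacian of a tree, Bahmani and Kiani \cite[Theorem 14]{BK} showed that an eigenvector with a zero entry must have an eigenvalue of norm $1$.

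The constructions in \cite{Estes,Salez,LSG} make a given number occur somewhere in a spectrum and leave the other eigenvectors unspecified. For controllability the other eigenvectors are decisive, since each unwanted zero is a new obstruction. The aim of this paper is to prescribe \emph{all} eigenvectors that have a zero entry. In this way we obtain a necessary and sufficient condition for given polynomials to be the uncontrollable polynomials of given leader sets (Theorem \ref{main}). To our knowledge, this is new even for one polynomial and one leader.

\subsection{Notations and Preliminary Results}

All graphs are finite, simple, undirected and unweighted. Let $G=(V,E(G))$ be connected, with Laplacian $L=L(G)$. The subgraph induced by $S\subset V$ is $G[S]$, the restriction of a vector $y$ to $S$ is $y|_S$, and $L_{S\to T}$ is the submatrix with rows in $S$ and columns in $T$. To \emph{add a path at $z$} is to join $z$ by an edge to an end vertex of a new path.

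A leader set is a nonempty set $Y\subset V$, and $F=V\setminus Y$ is its follower set. We say that $Y$ \emph{controls} $G$ if the pair $(L_{F\to F},L_{F\to Y})$ is controllable. The graph is \emph{omnicontrollable} if every single vertex controls it. The Popov--Belevitch--Hautus test takes the following well-known form; see \cite{JiYu,DYX}.

\begin{proposition}\label{pbh}
The orthogonal complement of the controllable subspace is spanned by the vectors $y|_F$, where $y$ is an eigenvector of $L$ with $y|_Y=0$. In particular, $Y$ controls $G$ if and only if no eigenvector of $L$ vanishes on $Y$.
\end{proposition}

We use two facts about roots of unity. The first is that any fixed arc of the unit circle contains a primitive $q$-th root of unity for all large $q$. The second is a theorem of Ihara, Serre and Tate.

\begin{proposition}[\cite{Lang}]\label{ist}
If an irreducible curve in $(\C^*)^2$ contains infinitely many points $(\zeta,w)$ whose coordinates are both roots of unity, then it has an equation $\zeta^aw^b=\omega$, where $(a,b)\in\Z^2\setminus\{0\}$ and $\omega$ is a root of unity.
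\end{proposition}

In particular, if $\Phi\in\Q(\zeta)$ maps infinitely many roots of unity to roots of unity, then $\Phi=\pm\zeta^k$ for some $k\in\Z$.

Section \ref{s2} gives the definitions and the necessary condition. Section \ref{s3} shows how added paths remove unwanted zeros from eigenvectors. Section \ref{s4} constructs the wanted eigenvectors, proves the main theorem and applies it to MPCVSs. Section \ref{s5} concludes the paper.

\section{Uncontrollable Polynomials}\label{s2}

\subsection{Three Definitions}

\begin{definition}[\cite{DYX}]
(\textbf{perfect critical vertex set}) The support of an eigenvector of $L$ is a perfect critical vertex set (PCVS). A PCVS that contains no other PCVS is a minimal perfect critical vertex set (MPCVS).
\end{definition}

Thus $Y$ controls $G$ if and only if it meets every MPCVS.

\begin{definition}
(\textbf{uncontrollable polynomial}) For a leader set $Y$, put
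\[
\chi_{G,Y}(x)=\prod_\mu (x-\mu)^{m_Y(\mu)},\qquad
m_Y(\mu)=\dim\{y: Ly=\mu y,\ y|_Y=0\}.
\]
\end{definition}

By Proposition \ref{pbh}, this is the characteristic polynomial of the uncontrollable block in the Kalman decomposition. It equals $1$ if and only if $Y$ controls $G$.

\begin{definition}
(\textbf{spectral configuration}) A spectral configuration on a finite nonempty set $E$ consists of finitely many distinct monic irreducible polynomials $h_1,\dots,h_r\in\Z[x]$ with only positive real roots, a finite-dimensional vector space $W_i$ over each field $K_i=\Q[x]/(h_i)$, and vectors $w_{i,e}\in W_i$ for $e\in E$. Its polynomials are
\begin{equation}\label{fA}
f_A=\prod_{i=1}^r h_i^{\,\dim W_i-\operatorname{rank}\{w_{i,e}:\,e\in A\}}\qquad(A\subset E),
\end{equation}
where dimension and rank are taken over $K_i$.
\end{definition}

The roots of such polynomials $h_i$ are the \emph{totally positive algebraic integers}.

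\subsection{Necessary Condition}

\begin{proposition}\label{nec}
For every connected graph $G$ there is a spectral configuration on $V$ such that $\chi_{G,Y}=f_Y$ for every leader set $Y$.
\end{proposition}

\noindent\textbf{Proof}\quad The eigenvectors for $0$ are constant, so $m_Y(0)=0$. Let $h_1,\dots,h_r$ be the distinct monic irreducible factors of $\det(xI-L)$ other than $x$. Their roots are positive. Let $\lambda$ be the class of $x$ in $K_i$. Choose a matrix over $K_i$ whose columns form a basis of $\ker(L-\lambda I)$. Let $d_i$ be the number of columns, and let $w_{i,v}\in W_i=K_i^{d_i}$ be the row indexed by $v$. Substituting any root $\mu$ of $h_i$ for $\lambda$ preserves ranks. Hence $m_Y(\mu)=d_i-\operatorname{rank}\{w_{i,v}:v\in Y\}$. \qed

\medskip
The next two sections prove that there is no other restriction.

\section{Perfect Critical Vertex Sets of Graphs with Added Paths}\label{s3}

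Let $Z$ be a leader set. An eigenvector that vanishes on $Z$ survives when paths are added at $Z$. We will choose the paths so that no other eigenvector has a zero entry. The idea is that, at finitely many chosen eigenvalues of the form $2-2\cos(2\pi a/q)\in(0,4)$, a path of suitable length acts like a mass $-1$. So we first give the vertices of $Z$ large negative masses, and then exchange these masses for paths, one unit at a time.

\subsection{Spectral Properties}

Consider a pair $(G,D)$, where $G$ is a connected graph with at least two vertices and $D$ is a diagonal matrix with integer entries $D_u$, called \emph{masses}. An \emph{eigenpair} of $(G,D)$ consists of $\mu\in\C$ and a complex vector $y\neq0$ with $Ly=\mu Dy$.

A number $\mu$ is \emph{periodic} if $\mu=2-\zeta-\zeta^{-1}$ for a root of unity $\zeta\ne\pm1$. The order of $\zeta$ is then the \emph{period} of $\mu$. An eigenpair $(\mu,y)$ is \emph{special} if $y$ has a zero entry or $\mu$ is periodic.

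Fix a vertex $z$ and put
\[
N(\mu)=\{y:((L-\mu D)y)_u=0\ \text{ for all }u\ne z\}.
\]
For $y\in N(\mu)$, write $\phi(y)=((L-\mu D)y)_z$ and $\beta(y)=(y_z,\phi(y))\in\C^2$. Let $C_v(x)$ be the determinant of $L-xD$ with row $z$ and column $v$ deleted. By the matrix-tree theorem, $C_v(0)\ne0$. So the set $\Omega$ of all roots of all the $C_v$ is finite, and $0\notin\Omega$. Finally, put
\[
R(x)=\det(L-xD)/C_z(x)\in\Q(x).
\]

\begin{lemma}\label{port}
(i) If $\mu\notin\Omega$ and $0\neq y\in N(\mu)$, then $y$ has no zero entry and $\phi(y)=R(\mu)y_z$.

(ii) For every $\mu$, the space $\beta(N(\mu))$ has dimension at most one.
\end{lemma}

\noindent\textbf{Proof}\quad (i) If $y_v=0$, then the other entries of $y$ form a nonzero kernel vector of the matrix defining $C_v(\mu)$. This is impossible. The formula holds because $R(\mu)$ is the Schur complement of $L-\mu D$ onto $z$.

(ii) The matrix $L-\mu D$ is symmetric, so $y'_z\phi(y)=y_z\phi(y')$ for all $y,y'\in N(\mu)$. \qed

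\begin{lemma}\label{mass}
Let $D^{(t)}$ be obtained from $D$ by decreasing $D_z$ by $t$. For all large integers $t$, every special eigenpair $(\mu,y)$ of $(G,D^{(t)})$ has $y_z=0$, and hence is a special eigenpair of $(G,D)$.
\end{lemma}

\noindent\textbf{Proof}\quad An eigenpair of $(G,D^{(t)})$ satisfies $y\in N(\mu)$ and $\phi(y)=-t\mu y_z$. Choose a closed interval $J\subset(0,4)\setminus\Omega$ of positive length. The conjugates of a periodic number of period $q$ are the numbers $2-2\cos(2\pi a/q)$ with $\gcd(a,q)=1$. So the set $\Omega_1$ of periodic numbers with no conjugate in $J$ is finite.

Let $t>\max_{x\in J}|R(x)/x|$, and let $(\mu,y)$ be special. We claim that $\mu\in\Omega\cup\Omega_1$. Otherwise, by Lemma \ref{port}(i), $y$ has no zero entry, so $\mu$ is periodic, and $R(\mu)=-t\mu$. This equation has rational coefficients. It therefore holds at a conjugate of $\mu$ in $J$, contrary to the choice of $t$.

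The set $\Omega\cup\Omega_1$ is finite, does not depend on $t$, and does not contain $0$. For each $\mu$ in it, different values of $t$ give nonproportional vectors $(1,-t\mu)$. By Lemma \ref{port}(ii), at most one value of $t$ allows $y_z\ne0$. It suffices to take $t$ larger than all these values. \qed

\medskip
We next recall the eigenvector equations along a path. Define
\[
p_0=p_1=1,\qquad p_{j+1}=(2-\mu)p_j-p_{j-1}.
\]
Two consecutive terms never both vanish. If $\mu=2-\zeta-\zeta^{-1}$ with $\zeta\ne-1$, then
\begin{equation}\label{pj}
p_j=\frac{\zeta^j+\zeta^{1-j}}{1+\zeta},\qquad
(p_j:p_{j+1})=(\zeta^{2j}+\zeta:\zeta^{2j+1}+1).
\end{equation}
If $\mu=4$, then $p_j=(-1)^{j-1}(2j-1)$. These formulas give three facts.

\begin{itemize}
\item[(P1)] If $\mu$ is not periodic, then no $p_j$ is zero.
\item[(P2)] If $\mu\ne0$ is not periodic, then the vectors $(p_j,p_{j+1})$, $j\ge0$, are pairwise nonproportional.
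\item[(P3)] If $\mu$ is periodic and its period divides $j$, then $p_j=p_{j+1}=1$.
\end{itemize}

\begin{lemma}\label{exchange}
Assume that $D_u\ne0$ for all $u\ne z$, and that $D_z\ne0$ or $\deg z\ge3$. Obtain $(G_m,D_m)$ from $(G,D)$ by increasing $D_z$ by $1$ and adding at $z$ a path with $m$ vertices, each of mass $1$. There is an $m\ge1$ such that every special eigenpair $(\mu,y)$ of $(G_m,D_m)$ has the following properties.

(i) $(\mu,y|_{V(G)})$ is a special eigenpair of $(G,D)$.

(ii) If $y_z=0$, then $y$ vanishes on the added path.
\end{lemma}

\noindent\textbf{Proof}\quad Let $(\mu,y)$ be any eigenpair of $(G_m,D_m)$ and put $y'=y|_{V(G)}$. Then $y'\in N(\mu)$. Number the new vertices $1,\dots,m$ from the free end and put $a=y_1$. The equations on the path give $y_j=ap_j$ and $y_z=ap_{m+1}$. The equation at $z$ is
\begin{equation}\label{atz}
\phi(y')=y_m-(1-\mu)y_z .
\end{equation}
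Consequently,
\begin{equation}\label{beta}
\beta(y')=a\,(p_{m+1},\ p_{m+1}-p_{m+2}).
\end{equation}
Thus $\beta(y')=0$ if and only if $a=0$. In particular, $y'\ne0$.

\emph{Step 1. The set $\Omega_2$ of periodic numbers that are eigenvalues of $(G_m,D_m)$ for at least one $m$ is finite.}

Put $r(x)=R(x)+1-x$. Substitute $x=2-\zeta-\zeta^{-1}$ and define
\[
\Phi(\zeta)=\frac{r-\zeta}{1-r\zeta}\in\Q(\zeta).
\]
The denominator is not identically zero, because $r$ is invariant under $\zeta\mapsto\zeta^{-1}$. Let $\mu=2-\zeta-\zeta^{-1}\in\Omega_2\setminus\Omega$. By Lemma \ref{port}(i) and (\ref{atz}), we have $y_z\ne0$ and $p_m/p_{m+1}=r(\mu)$. By (\ref{pj}),
\[
\zeta^{2m}(1-r(\mu)\zeta)=r(\mu)-\zeta.
\]
The two sides cannot both vanish, since $\zeta^2\neq1$. Hence $\Phi(\zeta)=\zeta^{2m}$ is a root of unity.

Suppose that $\Omega_2$ is infinite. By Proposition \ref{ist}, $\Phi=c\zeta^k$ with $c=\pm1$, so
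\[
r\cdot(1+c\zeta^{k+1})=c\zeta^k+\zeta .
\]
This excludes $(k,c)=(-1,-1)$. In the other cases, letting $\zeta\to0$, so that $x\to\infty$, we obtain
\[
r(x)=\begin{cases}
o(1), & k\ge1,\\
c, & k=0,\\
-x/2+1, & k=-1,\\
-x+2-c, & k=-2,\\
-x+2+o(1), & k\le-3.
\end{cases}
\]
On the other hand, the masses outside $z$ are nonzero, so the Schur complement satisfies $R(x)=\deg z-D_zx+o(1)$. Therefore
\[
r(x)=-(D_z+1)x+\deg z+1+o(1).
\]
Since $D_z$ is an integer and $\deg z\ge1$, the two expressions agree only if $D_z=0$ and $\deg z\le2$. This was excluded.

\emph{Step 2. The choice of $m$.}

For each nonperiodic $\mu\in\Omega$, at most one value of $m$ allows $a\ne0$, by (\ref{beta}), (P2) and Lemma \ref{port}(ii). Choose $m$ larger than all these values, with $m+1$ divisible by the periods of all members of $\Omega_2$.

Let $(\mu,y)$ be special. If $a=0$, then $y$ vanishes on the path and $\beta(y')=0$, so (i) and (ii) hold. Suppose that $a\ne0$. If $\mu$ were not periodic, then $y$ would have a zero entry, and by (P1) this entry would lie in $V(G)$. Lemma \ref{port}(i) would give $\mu\in\Omega$, contrary to the choice of $m$. So $\mu\in\Omega_2$. Now (P3) and (\ref{beta}) give $\beta(y')=(a,0)$. This proves (i), and (ii) holds because $y_z=a\ne0$. \qed

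\subsection{Equivalence Characterization of Leader Sets}

\begin{theorem}\label{paths}
Let $G$ be a connected graph and $Z$ a nonempty set of its vertices. There is a graph $G'$, obtained from $G$ by adding finitely many paths at vertices of $Z$, with the following property. The Laplacian eigenvectors of $G'$ that have a zero entry are exactly the Laplacian eigenvectors of $G$ that vanish on $Z$, extended by zero. Consequently, for every leader set $Y$ of $G'$,
\begin{equation}\label{transfer}
\chi_{G',Y}=\chi_{G,\;Z\cup(Y\cap V(G))}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof}\quad If $G$ has one vertex, take $G'=G$. Otherwise start from $(G,I)$ and apply Lemma \ref{mass} at each $z\in Z$ in turn, with some $t_z\ge3$. Going back through these steps, we see that the resulting pair has the following property.
\begin{quote}
$(*)$ In every special eigenpair $(\mu,y)$, the vector $y$ is supported in $V(G)\setminus Z$, and $y|_{V(G)}$ is an eigenvector of $L(G)$ with eigenvalue $\mu$.
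\end{quote}
Each $z\in Z$ now has mass $1-t_z\le-2$, and the other masses are $1$.

Take the vertices of $Z$ in turn again, and apply Lemma \ref{exchange} $t_z$ times at $z$. Its hypotheses hold each time. Indeed, the masses outside $z$ are $1$ or at most $-2$. The mass of $z$ is $0$ only before the last application, and then $\deg z\ge1+(t_z-1)\ge3$. Parts (i) and (ii) of the lemma preserve $(*)$. At the end all masses are $1$, so we have a pair $(G',I)$ satisfying $(*)$.

Conversely, an eigenvector of $G$ that vanishes on $Z$ extends by zero to an eigenvector of $G'$. Equation (\ref{transfer}) follows because an eigenvector that vanishes on $Y$ has a zero entry. \qed

\begin{corollary}\label{omni}
A leader set $Z$ controls a connected graph $G$ if and only if some graph obtained from $G$ by adding paths at vertices of $Z$ is omnicontrollable.
\end{corollary}

\noindent\textbf{Proof}\quad Necessity is Theorem \ref{paths}. If $Z$ does not control $G$, then an eigenvector vanishing on $Z$ survives in every such graph. \qed

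\begin{remark}
By (\ref{transfer}), any one vertex of $Z$ leaves the same modes uncontrolled in $G'$ as the whole of $Z$ does in $G$. This recalls Heymann's lemma \cite{Heymann}, which reduces several inputs to one by state feedback. Here no feedback gain is available, and the added agents obey the same unweighted protocol as the others.
\end{remark}

\section{Graphs with Prescribed Uncontrollable Polynomials}\label{s4}

By Theorem \ref{paths}, we may use as many auxiliary leaders as we like. We use them to impose linear relations on eigenvectors.

\subsection{Grounded Trees}

Let $h\in\Z[x]$ be monic, with distinct positive roots $\lambda_1,\dots,\lambda_d$, where $d=\deg h\ge1$. It may be reducible. Put $K=\Q[x]/(h)$ and let $\lambda$ be the class of $x$. Write $s_i$ for the value of $s\in K$ at $\lambda_i$. This embeds $K$ in $\R^d$, and a $\Q$-basis of $K$ is an $\R$-basis of $\R^d$. An element is invertible if and only if all its coordinates are nonzero. Define
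\[
\psi(s)=\frac1{1-\lambda-s}-1=\frac{s+\lambda}{1-\lambda-s}
\]
whenever $1-\lambda-s$ is invertible.

In each coordinate, $\psi$ is an injective M\"obius map. So a fixed composition of copies of $\psi$ and multiplications by positive integers is defined at all but finitely many integers. We use this without further comment.

The plan of the next lemma, namely to show that the semigroup generated by a tree recursion is a group, is taken from Salez \cite{Salez}. We need it for a different recursion and for several nonconjugate eigenvalues at once.

\begin{lemma}\label{closure}
Let $\Sigma\subset K$ be closed under addition and contain every integer $\le-3$. Suppose that $\psi(s)\in\Sigma$ whenever $s\in\Sigma$ and $\psi(s)$ is defined. Then $\Sigma$ is an additive group and $\lambda\in\Sigma$.
\end{lemma}

\noindent\textbf{Proof}\quad For large integers $k$, put $c(k)=\psi(-k)=(k+1-\lambda)^{-1}-1\in\Sigma$. Its coordinates are pairwise distinct, and each decreases strictly to $-1$ as $k\to\infty$.

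\emph{Step 1. For each $i$ there is $b\in\Sigma$ with $b_i>0$.}

If $\lambda_i\ge1$, put $q=\lfloor\lambda_i\rfloor$. Then $0<1-\lambda_i-qc(k)_i<1$ for large $k$, and we take $b=\psi(qc(k))$.

Suppose that $\lambda_i<1$. If $s_i\le0$, then $w=s_i+\lambda_i<1$, and so
\[
\psi(s)_i=\frac{w}{1-w}\ge w=s_i+\lambda_i.
\]
Starting from $c(k)$ with $k$ large, at most $\lceil1/\lambda_i\rceil$ applications of $\psi$ therefore make the $i$-th coordinate positive.

\emph{Step 2. $\Sigma$ is a group and spans $K$ over $\Q$.}

Fix $i$ and $\delta>0$. Taking a multiple of $b$, we may assume that $b_i>1$. For large $k$, the element $a=b+c(k)\in\Sigma$ has $a_i>0$ and $a_j\ne a_i$ for all $j\ne i$. As $k$ varies, $a_i$ takes infinitely many values in a bounded interval. So we can fix such a $k$ for which $a_i$ is not a rational number with denominator at most $1/\delta$.

Every open interval of length $\delta$ then contains $na_i-l$ for infinitely many pairs of integers $n\ge1$, $l\ge3$. Apply this to either of the intervals
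\[
(1-\lambda_i-\delta,\ 1-\lambda_i),\qquad(1-\lambda_i,\ 1-\lambda_i+\delta),
\]
and put $s=na-l\in\Sigma$. For $j\ne i$, we have $|s_j|=|s_i+n(a_j-a_i)|\to\infty$. Thus $\psi(s)$ is eventually defined, and $\psi(s)_j\to-1$ for $j\ne i$. Meanwhile $\psi(s)_i+1>1/\delta$ for the first interval, and $\psi(s)_i+1<-1/\delta$ for the second.

Letting $\delta\to0$, we see that the closure of the convex cone generated by $\Sigma$ contains both directions of every coordinate axis. This cone is therefore dense in $\R^d$. Being convex, it equals $\R^d$. In particular, $\Sigma$ spans $K$.

Let $0\ne s\in\Sigma$. By Carath\'eodory's theorem, $-s$ is a positive combination of linearly independent members of $\Sigma$. The coefficients are rational, since all these vectors lie in $K$. So $-ms\in\Sigma$ for some integer $m\ge1$. Adding $m-1$ copies of $s$ gives $-s\in\Sigma$.

\emph{Step 3. $\lambda\in\Sigma$.}

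By Step 2, $N\Z[\lambda]\subset\Sigma$ for some integer $N\ge2$. The map $\psi$ is represented by the matrix
\[
M=\begin{pmatrix}1&\lambda\\-1&1-\lambda\end{pmatrix},\qquad\det M=1 .
\]
The ring $\Z[\lambda]/N\Z[\lambda]$ is finite, so $M^n\equiv I\pmod N$ for some $n\ge2$. Let $k$ be a large multiple of $N$. Then $k\in\Sigma$, and $s=\psi^{n-1}(k)$ is defined and lies in $\Sigma$. We have $s=a/b$ with $b$ invertible, where
\[
\binom ab=M^{n-1}\binom k1\equiv M^{-1}\binom01=\binom{-\lambda}{1}\pmod N .
\]
Let $\nu\in\Z$ be the determinant of multiplication by $b$ on $\Z[\lambda]$. Then $\nu\equiv1\pmod N$, and $\nu/b\in\Z[\lambda]$ by the Cayley--Hamilton theorem. Hence
\[
\nu(s+\lambda)=(\nu/b)(a+\lambda b)\in N\Z[\lambda]\subset\Sigma .
\]
So $\nu\lambda\in\Sigma$. Since also $(\nu-1)\lambda\in N\Z[\lambda]$, we get $\lambda\in\Sigma$. \qed

\medskip
A \emph{grounded tree} is a rooted tree $\Gamma$ with a function $\gamma:V(\Gamma)\to\{0,3,4,5,\dots\}$ that is positive at every childless vertex. A vertex $u$ is \emph{marked} if $\gamma(u)>0$. Later, $\gamma(u)$ will be the number of auxiliary leaders adjacent to $u$. Put $L_\gamma=L(\Gamma)+\operatorname{diag}(\gamma)$.

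\begin{lemma}\label{tree}
There are a grounded tree $\Gamma$ and a vector $g\in K^{V(\Gamma)}$ with invertible entries such that $L_\gamma g=\lambda g$. Moreover, the root of $\Gamma$ is marked and has a childless child $u_0$.
\end{lemma}

\noindent\textbf{Proof}\quad Say that a grounded tree with root $o$ \emph{has value} $s\in K$ if there is a vector $g$ with invertible entries such that
\[
g_o=1,\qquad (L_\gamma g)_o=-s,\qquad (L_\gamma g)_u=\lambda g_u\quad(u\ne o).
\]
Let $\Sigma$ be the set of all values. A single vertex with $\gamma=k\ge3$ has value $-k$. Identifying the roots of two grounded trees, and adding their values of $\gamma$ there, adds the values of the trees.

Suppose that a tree has value $s$ and that $1-\lambda-s$ is invertible. Join $o$ to a new root with $\gamma=0$. Give the new root the entry $1$ and divide the old entries by $1-\lambda-s$. The equation at $o$ becomes $(1-s)g_o-1=\lambda g_o$, which holds. The new tree has value $g_o-1=\psi(s)$.

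By Lemma \ref{closure}, $\Sigma$ is a group containing $\lambda$. For large $k$, a root with $\gamma=3$ and a single child $u_0$ with $\gamma=k$ form a tree of value $s'=\psi(-k)-3$. Identify its root with the root of a tree of value $-\lambda-s'$. The result has value $-\lambda$, as required. \qed

\subsection{Equivalence Characterization of Uncontrollable Polynomials}

In the next lemma the Laplacian acts on vectors with entries in a $K$-module. This makes sense because its entries are integers.

\begin{lemma}\label{multi}
Let $E$ be a finite nonempty set, and let $W$ be a $K$-module generated by elements $w_e$, $e\in E$. There are a connected graph $G_0$, a partition of $V(G_0)$ into nonempty sets $Z$ and $B_e$ $(e\in E)$, and a map $\xi:V(G_0)\to W$ with the following properties.

(i) $\xi=0$ on $Z$. For $v\in B_e$, the element $\xi_v$ is $w_e$ multiplied by an invertible element of $K$.

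(ii) For every real $\mu$, the real solutions of $L(G_0)y=\mu y$, $y|_Z=0$ are exactly the vectors $\ell\circ\xi$, where $\ell:W\to\R$ is $\Q$-linear and
\begin{equation}\label{ell}
\ell(\lambda w)=\mu\,\ell(w)\qquad\text{for all }w\in W.
\end{equation}
\end{lemma}

\noindent\textbf{Proof}\quad Take $\Gamma$, $g$ and $u_0$ from Lemma \ref{tree}. For $j=(e,a)\in E\times\{0,\dots,d-1\}$, put $w_j=\lambda^aw_e$. These elements span $W$ over $\Q$. Let $T$ be the set of pairs $\tau=(u,j)$ with $u$ marked, and put $\omega_\tau=g_uw_j$. Choose a basis $\mathcal R\subset\Z^T$ of the space of relations
\[
\Big\{\alpha\in\Q^T:\ \sum_\tau\alpha_\tau\omega_\tau=0\Big\},
\]
and choose an integer $n\ge2+\sum_{\alpha\in\mathcal R}\sum_\tau|\alpha_\tau|$.

For every $j$, take $2n$ copies of $\Gamma$, indexed by $i\in\Z/2n\Z$. Denote the copies of $u$ by $(u,j,i)$, and put
\[
\xi_{(u,j,i)}=(-1)^ig_uw_j.
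\]
Let $B_e$ consist of the vertices of all copies with $j=(e,a)$ for some $a$. The set $Z$ consists of new vertices of three kinds, and $\xi=0$ on $Z$.

\begin{itemize}
\item[(a)] For every $\tau\in T$ and every $i$, add a vertex adjacent to $(\tau,i)$ and $(\tau,i+1)$.
\item[(b)] For every $\alpha\in\mathcal R\cup(-\mathcal R)$, add a vertex adjacent to $|\alpha_\tau|$ of the vertices $(\tau,i)$, for each $\tau\in T$. Use even $i$ if $\alpha_\tau>0$ and odd $i$ if $\alpha_\tau<0$. By the choice of $n$, we can use each $(\tau,i)$ at most once in this step.
\item[(c)] For $\tau=(u,j)\in T$, each $(\tau,i)$ now has two or three neighbors in $Z$, whereas $\gamma(u)\ge3$. The total shortfall over even $i$ equals the total shortfall over odd $i$, because (b) uses both $\alpha$ and $-\alpha$. Add vertices adjacent to one even copy and one odd copy of $\tau$, until every $(\tau,i)$ has exactly $\gamma(u)$ neighbors in $Z$.
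\end{itemize}
Finally, join the vertices of $Z$ into a path. The resulting graph $G_0$ is simple and connected. Since $\lambda$ is invertible, (i) holds.

Write $L=L(G_0)$. The sum of $\xi$ over the neighbors of any vertex of $Z$ is zero. Together with $L_\gamma g=\lambda g$, this gives $L\xi=\lambda\xi$. Hence every $\ell$ satisfying (\ref{ell}) gives a solution $\ell\circ\xi$.

Conversely, let $Ly=\mu y$ and $y|_Z=0$. The equations at the vertices of kind (a) give $y_{(\tau,i)}=(-1)^i\eta_\tau$ for some real numbers $\eta_\tau$. Those at the vertices of kind (b) give $\sum_\tau\alpha_\tau\eta_\tau=0$ for all $\alpha\in\mathcal R$. So there is a $\Q$-linear map $\ell:W\to\R$ with $\ell(\omega_\tau)=\eta_\tau$ for all $\tau$. The vectors $y$ and $\tilde y=\ell\circ\xi$ agree on $Z$ and at all marked vertices.

Let $v=(u_0,j,0)$. It is marked, and each of its neighbors is marked or lies in $Z$. Thus
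\[
\mu\,\ell(\xi_v)=(Ly)_v=(L\tilde y)_v=\ell(\lambda\xi_v).
\]
As $j$ varies, the elements $\xi_v=g_{u_0}w_j$ span $W$ over $\Q$, because $g_{u_0}$ is invertible. This proves (\ref{ell}), and so $L\tilde y=\mu\tilde y$.

It remains to show that $y-\tilde y$ vanishes on every copy of $\Gamma$. We use induction on the height of the subtree rooted at a vertex $v$. If $v$ is childless, it is marked. Otherwise, let $u$ be a child of $v$. By induction, $y-\tilde y$ vanishes at $u$ and at all children of $u$. It also vanishes on $Z$. The eigenvector equation at $u$ then shows that it vanishes at $v$. \qed

\medskip
We can now prove the main result.

\begin{theorem}\label{main}
Let $E$ be a finite nonempty set.

(i) Let a spectral configuration on $E$ satisfy $f_E=1$. There are a connected graph $G$ and a partition of $V(G)$ into nonempty sets $B_0$ and $B_e$ $(e\in E)$ such that, for every leader set $Y\subset V(G)$,
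\[
\chi_{G,Y}=f_{A(Y)},\qquad\text{where }A(Y)=\{e\in E:Y\cap B_e\ne\emptyset\}.
\]

(ii) Let a polynomial $f_A$ be given for every nonempty $A\subset E$. There is a connected graph $G$ with $E\subset V(G)$ and $\chi_{G,A}=f_A$ for all nonempty $A\subset E$ if and only if these polynomials are given by (\ref{fA}) for some spectral configuration on $E$.
\end{theorem}

\noindent\textbf{Proof}\quad (i) We may assume that $r\ge1$, by taking $h_1=x-1$ and $W_1=0$ if necessary. Put $h=h_1\cdots h_r$, so that $K=K_1\times\dots\times K_r$. Put $W=W_1\oplus\dots\oplus W_r$ and $w_e=(w_{1,e},\dots,w_{r,e})$. Since $f_E=1$, the elements $w_e$ generate $W$ over $K$. Take $G_0$, $Z$, $B_e$ and $\xi$ from Lemma \ref{multi}. Apply Theorem \ref{paths} to $G_0$ and $Z$, and call the resulting graph $G$. Let $B_0$ consist of $Z$ and the vertices of the added paths.

Fix a leader set $Y$ and a real number $\mu$. By Theorem \ref{paths} and Lemma \ref{multi}(ii), the solutions of $L(G)y=\mu y$, $y|_Y=0$ correspond to the maps $\ell$ that satisfy (\ref{ell}) and vanish at $\xi_v$ for all $v\in Y\setminus B_0$. The kernel of a map satisfying (\ref{ell}) is a $K$-submodule. By Lemma \ref{multi}(i), the correspondence is therefore one-to-one, and the vanishing condition says that $\ell$ factors through
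\[
W\Big/\sum_{e\in A(Y)}Kw_e\ \cong\ \bigoplus_{i=1}^r K_i^{\,n_i},
\qquad n_i=\dim W_i-\operatorname{rank}\{w_{i,e}:e\in A(Y)\}.
\]
On one summand $K_i$, a map satisfying (\ref{ell}) must be $P(\lambda)\mapsto P(\mu)\ell(1)$. Such maps form a real space of dimension one if $h_i(\mu)=0$, and of dimension zero otherwise. Hence $\chi_{G,Y}=\prod_ih_i^{n_i}=f_{A(Y)}$.

(ii) Necessity follows by restricting the configuration of Proposition \ref{nec} to $E$. For sufficiency, add new elements to $E$ whose vectors span all the $W_i$. Apply (i), and identify each original element $e$ with one vertex of $B_e$. \qed

\medskip
Taking $E=\{v\}$ and all vectors $w_{i,v}=0$ gives the answer for a single leader.

\begin{corollary}\label{single}
A polynomial $f$ equals $\chi_{G,\{v\}}$ for some connected graph $G$ and some vertex $v$ if and only if $f$ is monic, has integer coefficients, and has only positive real roots. \qed
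\end{corollary}

\subsection{Minimal Perfect Critical Vertex Sets and Examples}

Theorem \ref{main} describes every leader set of $G$, so it also determines the complete list of MPCVSs.

\begin{corollary}\label{clutter}
Let $A_1,\dots,A_r$ $(r\ge1)$ be nonempty subsets of a finite set $E$, none contained in another. Let $\mu_1,\dots,\mu_r$ be pairwise nonconjugate totally positive algebraic integers. There are a connected graph $G$ and disjoint nonempty vertex sets $B_e$ $(e\in E)$ such that the MPCVSs of $G$ are exactly
\[
S_i=\bigcup_{e\in A_i}B_e\qquad(i=1,\dots,r).
\]
The eigenvalues of the eigenvectors supported on $S_i$ are exactly $\mu_i$ and its conjugates.
\end{corollary}

\noindent\textbf{Proof}\quad Let $h_i$ be the minimal polynomial of $\mu_i$. Take $W_i=K_i$, with $w_{i,e}=1$ for $e\in A_i$ and $w_{i,e}=0$ otherwise. In the graph of Theorem \ref{main}(i), $\chi_{G,Y}$ is the product of those $h_i$ for which $Y\cap S_i=\emptyset$. So a proper subset $S$ of $V(G)$ contains the support of an eigenvector if and only if it contains some $S_i$. Each $S_i$ is a proper subset, since $B_0\ne\emptyset$. Finally, $\chi_{G,V(G)\setminus S_i}=h_i$. \qed

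\medskip
In particular, every totally positive algebraic integer is the eigenvalue of an MPCVS. We finish with the graphical side of the question in \cite{DYX}. Among sets with at least two vertices, the exclusion of order three proved there is the only restriction on the induced subgraph.

\begin{theorem}\label{induced}
Let $H$ be a graph of order $k\ge2$, not necessarily connected. There is a connected graph $G$ with an MPCVS $S$ such that $G[S]=H$ if and only if $k\ne3$. In that case $G$ can be chosen so that its only PCVSs are $S$ and $V(G)$.
\end{theorem}

\noindent\textbf{Proof}\quad Necessity is \cite[Theorem 2]{DYX}. Let $k\ne3$. We first define an integer vector $y$ on $V(H)$ with no zero entry and with sum zero. If $k$ is even, give half of the vertices the entry $1$ and the others $-1$. If $k$ is odd, then $H$ has a vertex $v$ of even degree. Put $y_v=2$, give $(k-3)/2\ge1$ other vertices the entry $1$, and give the remaining $(k+1)/2$ the entry $-1$. In both cases the numbers $q_u=(L(H)y)_u/y_u$ are integers, and $\sum_uq_uy_u=0$.

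Let $\mathcal A$ be the family of subsets of $V(H)$ on which $y$ has sum zero. We claim that their indicator vectors $\mathbf 1_A$ generate the group $\{a\in\Z^k:a^Ty=0\}$. Fix vertices $v_+$ and $v_-$ with entries $1$ and $-1$, and let $a$ belong to this group. If $k$ is odd, first clear the coordinate $a_v$ by using a set formed by $v$ and two vertices with entry $-1$. Then clear every other coordinate outside $\{v_+,v_-\}$ by using the pairs $\{u,v_-\}$ with $y_u=1$ and the pairs $\{v_+,u\}$ with $y_u=-1$. What remains is an integer multiple of $\mathbf 1_{\{v_+,v_-\}}$. This proves the claim.

Write $-q=\sum_{A\in\mathcal A}c_A\mathbf 1_A$ with integers $c_A$, and choose an integer $t$ such that every $c_A+t$ is positive. Since $\mathcal A$ is closed under complements,
\[
\sum_{A\in\mathcal A}(c_A+t)\mathbf 1_A=\mu\mathbf 1-q,\qquad\text{where }\mu=t|\mathcal A|/2.
\]
For each $A\in\mathcal A$, add $c_A+t$ new vertices whose neighborhood in $H$ is $A$. Let $Z$ be the set of new vertices, and join them into a path. In the resulting connected graph, each $u\in V(H)$ has $\mu-q_u$ neighbors in $Z$. So $y$, extended by zero, is an eigenvector with eigenvalue $\mu$. Any eigenvector vanishing on $Z$ is orthogonal to all the $\mathbf 1_A$, and hence is a multiple of $y$. Theorem \ref{paths} completes the proof. \qed

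\medskip
Example 1. By Corollary \ref{single}, some graph with one leader has uncontrollable polynomial $(x-2)^3(x^2-5x+2)$. Its controllable subspace has codimension exactly five. By \cite[Theorem 14]{BK}, this graph cannot be a tree.

\medskip
Example 2. Let $1\le k\le n$ and $E=\{1,\dots,n\}$. Take $h_1=x-1$, $W_1=\Q^k$ and $w_{1,e}=(1,e,\dots,e^{k-1})$. We obtain a graph with $n$ designated vertices, any $k$ of which control it. Any $j$ of them, $1\le j<k$, leave exactly $k-j$ uncontrollable modes, all with eigenvalue $1$.

\medskip
Example 3. Let $\rho$ be the rank function of a matroid on $E$ that has a loop and positive rank. Consider the polynomials $(x-1)^{\rho(E)-\rho(A)}$ for nonempty $A\subset E$. A spectral configuration giving them contains rational vectors whose rank function differs from $\rho$ by a constant on nonempty sets. Evaluating at a loop and at a nonloop shows that this constant is zero. So these polynomials are realized by a graph if and only if the matroid is representable over $\Q$. By a theorem of Sturmfels \cite{Sturmfels}, an algorithm for the realizability question of Theorem \ref{main}(ii) would therefore yield an algorithm for the solvability of Diophantine equations over $\Q$.

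\section{Conclusion}\label{s5}

The uncontrollable modes of a connected unweighted graph are subject to two restrictions. Their eigenvalues are totally positive algebraic integers, and their multiplicities depend on the leaders through vector configurations over the corresponding number fields. Theorem \ref{main} shows that these are the only restrictions when additional vertices are allowed. Corollary \ref{clutter} and Theorem \ref{induced} determine the possible eigenvalues, intersection patterns and induced subgraphs of minimal perfect critical vertex sets. Theorem \ref{paths} makes these realizations exact, by using added paths to remove every unwanted zero.

The proofs give no bound on the order or the maximum degree of the graphs. It would be interesting to know how small they can be, and which polynomials are exactly the uncontrollable polynomials of trees.

\end{document}
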